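# Overfitting of the span error bound in SVM hyperparameter selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights of a support vector machine (SVM) can be selected by training $J$ candidate models and keeping the one with the smallest span bound, span-rule or leave-one-out error. We ask what the winning value says about the winning model. On a validation set, selection costs a term logarithmic in $J$. We show that for the span bound the worst-case cost is a power of $J$, even when only the common weight $C$ is tuned. For every large sample size $l$ we construct a distribution and polynomially many values of $C$ such that, with high probability: (a) one candidate has test error $O(\ln l/l)$; (b) another has all in-bound spans equal to zero, and all three criteria rate it $O(\ln l/l)$; and (c) every minimizer of each criterion has test error at least $(\ln l)^{-\gamma}$, where $\gamma>0$ is any fixed number. With $l^{O(\ln\ln l)}$ candidates, the selected model has test error at least $1/2-\gamma$. The construction also shows that the span bound has no high-probability form logarithmic in $1/\delta$, even for hard-margin SVM on a separable distribution. Conversely, such a failure requires $l^{1-o(1)}$ candidates.

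## 1 Introduction

Weighted SVM assigns a penalty $C_i$ to each training instance (Lin and Wang, 2002). Sarafis, Diou and Delopoulos (2018) extended the span bound and the span-rule of Vapnik and Chapelle (2000) to this algorithm. They selected weights by minimizing these quantities over grids of $J=1089$ or $J=1700$ candidates, often more candidates than training instances.

The span bound holds in expectation for weights that are fixed in advance. The selected weights, however, depend on the training set. *Does the smallest of $J$ span bounds still bound the test error of the model that attains it?*

There is reason to hope so. A small span bound says more than a small leave-one-out error: it shows that deleting almost any one instance barely moves the hyperplane. Such a model does not appear to have memorized its instances.

We show that it may have. The selected value of $C$ can store five checksums of a solution that memorizes the training set. When an instance is deleted, the SVM recovers the same solution from the checksums and the remaining instances, much as an erasure code recovers a missing symbol.

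### 1.1 Contribution of this work

- Theorem 1 and Corollary 1 show that selection by the span bound, the span-rule or the exact leave-one-out error can return a model of nearly chance accuracy, although an almost perfect model is a candidate. Equal weights suffice, so the result also covers class weights and individual weights.
- Theorem 2 shows that a hard-margin SVM, without any tuning, can have zero span and large test error with inverse polynomial probability.
- Theorem 3 shows that the cost of selection is at most linear in $J$. Polynomially many candidates are therefore both sufficient and necessary for the failure.

These are worst-case results, and the distribution depends on $l$. They do not contradict the theorems or the experiments of Sarafis et al. (2018).

### 1.2 Organization

Section 2 defines the three criteria and Section 3 reviews earlier work. Section 4 builds the distribution and states the main theorem. Section 5 treats confidence bounds and small grids, and Section 6 concludes. All proofs are in Appendix A.

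## 2 Preliminaries

### 2.1 The weighted SVM algorithm

Given $l$ instances $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ and weights $C_i>0$, the algorithm returns a function $f(x)=w\cdot x+b$ minimizing
$$\tfrac12\|w\|^2+\sum_i C_i\,(1-y_if(x_i))_+ .$$
The pair $(w,b)$ and the multipliers $\alpha_i\in[0,C_i]$ are optimal if and only if
$$w=\sum_i\alpha_iy_ix_i,\qquad \sum_i\alpha_iy_i=0,\tag{1}$$
$$y_if(x_i)>1\Rightarrow\alpha_i=0,\qquad y_if(x_i)<1\Rightarrow\alpha_i=C_i.\tag{2}$$
Hard-margin SVM is the case $C_i=\infty$.

A support vector is *in-bound* if $0<\alpha_i<C_i$ and *bounded* if $\alpha_i=C_i$. The vector $w$ is unique, and every optimal $\alpha$ satisfies (2) with every optimal $b$. Hence $b$ is unique when some optimal $\alpha$ has an in-bound coordinate. Such a solution is called *stable*.

The test error is $R(f)=P(yf(x)\le0)$. We write $f^p$ for the model trained without instance $p$.

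### 2.2 The three selection criteria

For a support vector $x_p$, let $\Lambda_p$ be the set of combinations $\sum_i\lambda_ix_i$ of the other in-bound support vectors with
$$\sum_i\lambda_i=1,\qquad 0\le\alpha_i+y_iy_p\alpha_p\lambda_i\le C_i .$$
The *span* $S_p$ is the distance from $x_p$ to $\Lambda_p$, taken to be infinite if $\Lambda_p=\emptyset$.

Let $m$ be the number of bounded support vectors and $k$ the number of in-bound ones with $\Lambda_p=\emptyset$. Let $I$ index the remaining in-bound ones and put $S=\max_{p\in I}S_p$. Let $D$ be the diameter of a ball containing the inputs. The criteria are
$$R_{\rm bound}=\frac1l\Big(S\sum_{p\in I}\max(D,C_p^{-1/2})\,\alpha_p+k+m\Big),$$
$$R_{\rm rule}=\frac1l\,\#\{p:\alpha_p>0,\ \alpha_pS_p^2\ge y_pf(x_p)\},$$
$$R_{\rm LOO}=\frac1l\,\#\{p:y_pf^p(x_p)\le0\}.$$
Our statements about the span-rule remain true if the box constraints are dropped from $\Lambda_p$.

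**Convention.** The optimal multipliers need not be unique, and in our examples they are not. We compute spans from any point in the relative interior of the optimal set. This choice gives the largest in-bound set and the smallest products $\alpha_pS_p$. Statements about $R_{\rm LOO}$ and about test errors do not depend on it.

## 3 Related Work

Vapnik and Chapelle (2000) introduced the span, and Chapelle et al. (2002) used it to tune many parameters at once. Sarafis et al. (2018) found the condition for $\Lambda_p\ne\emptyset$ in weighted SVM and added the term $k$. These guarantees concern the expectation at fixed hyperparameters.

Hanneke and Kontorovich (2021) proved that the hard-margin SVM has error $O((D^2\|w\|^2+\ln(1/\delta))/l)$ with probability $1-\delta$; see also Hanneke and Kontorovich (2026). Remark 20 of the 2021 paper states that the radius can be replaced by the span. Theorem 2 rules this out for the span of Section 2.2. Their radius-margin theorem is unaffected.

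Overfitting of a selection criterion was studied by Ng (1997) and, experimentally for kernel machines, by Cawley and Talbot (2010). Kearns and Ron (1999) used specially designed algorithms to show that the leave-one-out error need not concentrate. Here the algorithm is the ordinary SVM, and the misjudged model is exactly invariant under almost every single deletion. The exponential bounds of Bousquet and Elisseeff (2002) require stability on all training sets, whereas the span measures it on the observed one.

Our proofs use several known ideas:

- The checksums rest on Chebyshev alternation and on the neighborliness of the moment curve (Gale, 1963; Donoho and Tanner, 2005).
- Gärtner, Jaggi and Maria (2012) showed that the SVM path in $C$ can have exponentially many pieces. We obtain the same effect from a folding construction in the style of Ben-Tal and Nemirovski (2001), using the sawtooth expansion of $x^2$ found in Yarotsky (2017).
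- A small quadratic term does not move the unique optimum of a linear program (Mangasarian and Meyer, 1979).
- Theorem 3 adapts the tournament argument of Barber et al. (2021).

## 4 Failure of Hyperparameter Selection

We first build a system of linear inequalities whose solution survives the deletion of any one sampled inequality. We then turn it into a classification problem.

### 4.1 Removable instances

Call instance $p$ *removable* if some optimal multiplier vector has $\alpha_p=0$ and at least one in-bound coordinate.

**Lemma 1.** *(a) Each of the three criteria is at least the training error.*

*(b) If $p$ is removable, then $f^p=f$ and $p$ is not bounded. If $p$ is also in-bound, then $\Lambda_p\neq\emptyset$ and $S_p=0$.*

See Appendix A.1 for the proof.

### 4.2 Five checksums correct one deletion

The idea is visible in a simple case. Suppose that numbers $v_j$ and $o_j$ satisfy
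$$\sum_j j^i(v_j-o_j)=0\qquad(i=0,1,2),$$
and that $v_j\ge o_j$ for all $j\ne p$. Then $\sum_j(j-p)^2(v_j-o_j)=0$, which forces $v=o$. So the missing inequality $v_p\ge o_p$ holds as well. To obtain a large test error, we replace each number by a polynomial.

Fix integers $N\ge1$ and $4\le B\le M_0<M$. The unknown is a list $H=(H_1,\dots,H_N)$ of real polynomials of degree at most $B-1$. For each block $j\le N$ and each node $t\in\{1,\dots,M\}$ there is a *block inequality*
$$(-1)^tH_j(t)\ge o_t,\qquad o_t=\begin{cases}1,&t\le M_0,\\-(2M)^B,&t>M_0.\end{cases}\tag{3}$$

For a set $U$ of nodes listed in increasing order, let $\operatorname{runs}(U)$ be the number of maximal runs of equal parity. Call $U$ *regular* if
$$\operatorname{runs}(U\cap[1,M_0])\le B<\operatorname{runs}(U).$$

Let $a_1,a_2,a_3$ denote the coefficients of $t^{B-1},t^{B-2},t^{B-3}$. The checksums are the entries of
$$\chi(H)=M!\sum_{j=1}^N\big(a_1(H_j),\ j\,a_1(H_j),\ j^2a_1(H_j),\ a_2(H_j),\ a_3(H_j)\big).$$

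**Lemma 2.** *Let $U_1,\dots,U_N$ be regular. The inequalities (3) with $t\in U_j$ have a solution $H^*$ with the following properties.*

*(a) The entries of $\chi(H^*)$ are integers of absolute value at most $N^3M^{4M}$.*

*(b) If $\chi(H)=\chi(H^*)$ and $H$ violates at most one of these inequalities, then $H=H^*$.*

See Appendix A.2 for the proof.

### 4.3 One parameter selects the checksums

Let $q$ be the least integer with $2^{q-2}>N^3M^{4M}$, and put $r=5q$. Define a polytope $Z$ of vectors $z=(z_0,\dots,z_r)$ by
$$z_i\le2z_{i-1},\qquad z_i\le2-2z_{i-1}\quad(1\le i\le r),\qquad z_r\ge0.\tag{4}$$
Put
$$\sigma(z)=z_0-\sum_{i=1}^r4^{-i}z_i,\qquad h_i(z)=2^{q-1}z_{(i-1)q}-\tfrac12z_{iq}-2^{q-2}\quad(1\le i\le5).$$

**Lemma 3.** *Let $\bar h\in\mathbb Z^5$ satisfy $|\bar h_i|<2^{q-2}$. There are $z^*\in Z$ and $\theta\in(0,1)\cap2^{-r}\mathbb Z$ such that*
$$h(z^*)=\bar h,\qquad z^*_0=\theta,\qquad\sigma(z^*)=\theta^2,$$
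*and $z^*$ is the unique minimizer of $\sigma(z)-\lambda z_0$ on $Z$ whenever $|\lambda-2\theta|<2^{-r}$.*

See Appendix A.3 for the proof.

Thus one real parameter can select any possible value of the checksums, at the cost of only $2r+1$ inequalities.

### 4.4 The distribution

Fix $0<\gamma<1/2$ and write $L=\ln l$ and $c=\tanh(\gamma/2)$. We use two sets of parameters.

| | Regime I | Regime II |
|---|---|---|
| $B$ | $\lceil 8L/(\gamma\ln L)\rceil$ | $\lceil(1-\gamma/2)cM\rceil$ |
| $M_0$ | $4B$ | $\lceil(1-\gamma)M\rceil$ |
| $M$ | $8B$ | $\lceil54L/(\gamma c)^2\rceil$ |
| $\rho_1,\ \rho_2$ | $B^{-\gamma/2},\ \ln B$ | $\gamma,\ \gamma$ |
| $\varepsilon_l$ | $L^{-\gamma}$ | $1/2-\gamma$ |

In both regimes set
$$N=\Big\lfloor\frac{l-\sqrt l}{M_0\rho_1+(M-M_0)\rho_2}\Big\rfloor,\qquad\eta=\frac{2^{-r}}l,\qquad J=\frac4\eta .$$
Since $r=O(L+M\ln M)$, we have
$$J=l^{O(1)}\ \text{ in Regime I},\qquad J=l^{O(\ln\ln l)}\ \text{ in Regime II},\tag{5}$$
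with constants depending only on $\gamma$.

Let $v=(H,z)$, where polynomials are identified with their coefficient vectors, and let $|v|$ be its Euclidean norm. The *fixed inequalities* are (4) and the ten inequalities expressing $\chi(H)=h(z)$. Every fixed or block inequality has the form $g(v)\ge o$ with $g$ linear.

The weight vector is $w=(\beta,s,v)$, with two further real coordinates $\beta$ and $s$. We give this space the inner product with norm
$$\|w\|^2=(s+\sigma(z))^2+\epsilon\,(s^2+|v|^2)+C_0^2\beta^2.\tag{6}$$
An orthonormal basis identifies it with the standard $\mathbb R^d$, so the learning algorithm is the ordinary linear SVM.

Every linear form $\ell$ on this space can be written as $\ell(w)=w\cdot x_\ell$. To draw an instance, choose a form $\ell$ from the table below and an independent fair sign $y$, and output $(yx_\ell,y)$. The margin $yf(x)$ of this instance is $\ell(w)+yb$.

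| Type | Form $\ell$ | Probability times $l$ |
|---|---|---|
| outlier | $-\beta$ | $100L$ |
| lever | $\beta+\eta z_0$ | $3L$ |
| each fixed inequality | $\beta+2s+G\,(g(v)-os)$ | $100L$ |
| each block inequality | $\beta+2s+G\,(g(v)-os)$ | $\rho_1$ if $t\le M_0$, otherwise $\rho_2$ |
| reference | $\beta+2s$ | the remainder |

The remainder is at least $\sqrt l-O(L^3)$. The constants $\epsilon>0$, $G\ge2$ and $0<C_0\le1$ are chosen in Appendix A.5. They depend on $l$ but not on the sample, and they do not affect the probabilities.

The model with $\beta=1$ and all other parameters zero errs only on the outliers. A model that fits the outliers must have $\beta<0$, and it then needs the polynomials to fit the block instances. The levers will be the bounded support vectors. Through them, $C$ controls the parameter $\lambda$ of Lemma 3.

Call a training set *typical* if:

- **(T1)** it contains between $1$ and $6L$ levers;
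- **(T2)** the outlier, the reference and each fixed inequality occur at least $25L$ times with each label;
- **(T3)** each class contains more non-outliers than there are outliers in total;
- **(T4)** in each block $j$, the set $U_j$ of nodes that occur is regular.

**Lemma 4.** *In either regime, the following hold for all large $l$.*

*(a) An i.i.d. training set of size $l$ is typical with probability at least $1-2/l$.*

*(b) Every model with $\beta<-|b|$ and $s>0$ has test error at least $\varepsilon_l$.*

See Appendix A.4 for the proof.

### 4.5 The selected model

**Theorem 1.** *Fix $0<\gamma<1/2$ and either regime, with $J$ as in (5). For all large $l$ there are a number $C_0>0$ and a finitely supported distribution with equiprobable classes such that, with probability at least $1-2/l$:*

*(a) The SVM with all weights equal to $C_0$ has test error $100\ln l/l$.*

*(b) For some $C\in\{1,\dots,J\}$, the SVM with all weights equal to $C$ has $S=0$, $k=0$ and $m\le6\ln l$. Deleting any instance other than the $m$ bounded ones leaves this model unchanged, and*
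$$R_{\rm bound}=R_{\rm rule}=R_{\rm LOO}=\frac ml\le\frac{6\ln l}l .$$

*(c) For every choice of instance weights, if one of the three criteria is below $25\ln l/l$, then the test error is at least $\varepsilon_l$.*

See Appendix A.5 for the proof.

Part (b) bounds the minimum of each criterion, and part (c) applies to every model that attains it. This gives the following.

**Corollary 1.** *On the same event, minimize any one of the criteria over any finite set of weight vectors that includes the constant vectors $C_0,1,2,\dots,J$. Every minimizer has criterion value at most $6\ln l/l$. Its test error is at least $(\ln l)^{-\gamma}$ in Regime I and at least $1/2-\gamma$ in Regime II. The best candidate has test error at most $100\ln l/l$.*

For other methods these grids are small. By Hoeffding's inequality and a union bound, with probability $1-\delta$ every $K$-fold cross-validation estimate on a grid of size $J$ is within $O(\sqrt{K\ln(KJ/\delta)/l})$ of the mean test error of its $K$ fold models. For fixed $K$ and $\delta$, this tends to zero in both regimes.

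## 5 Confidence of the Span Bound

A bound that holds with probability $1-\delta$ at a cost of $\ln(1/\delta)/l$ would survive a union over $J$ candidates. Theorem 1 therefore excludes such a form of the span bound. The next theorem shows that neither the soft margin nor non-separability is responsible.

**Theorem 2.** *In either regime, for all large $l$ there is a linearly separable distribution such that, with probability at least $1/J$, the hard-margin SVM has $S=0$, $R_{\rm LOO}=0$ and test error at least $\varepsilon_l$.*

See Appendix A.6 for the proof.

Take $\delta=1/(2J)$ in Regime I. On the event of Theorem 2, a bound of order $(SD\|w\|^2+\ln(1/\delta))/l$ would be $O(\ln l/l)$, while the test error is at least $(\ln l)^{-\gamma}$. No polylogarithmic factor can close this gap.

A weaker guarantee does hold. Let each of $J$ candidates assign weights by a fixed function of $(x_i,y_i)$, and break ties in $b$ by a fixed rule that ignores the order of the instances. Call instance $p$ *safe* if $y_pf(x_p)\ge1$ and $|f^p-f|<1/2$ on the support of the input distribution. Let $\nu$ be the number of instances that are not safe.

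**Theorem 3.** *For every distribution and every $\nu_0\ge0$,*
$$E\Big[\max_{j\le J}R(f^{(j)})\,\mathbf 1\{\nu^{(j)}\le\nu_0\}\Big]\le\frac{J(2\nu_0+1)}{l+1}.$$
*Moreover, if $D$ is at least the diameter of the support of the inputs, then $\nu\le2l\,R_{\rm bound}$ on every training set whose leave-one-out solutions are stable.*

See Appendix A.7 for the proof.

The model of Theorem 1(b) has $\nu\le6\ln l$ and test error at least $\varepsilon_l$. By Theorem 3, finding such a model with constant probability requires $J=\Omega(\varepsilon_l\,l/\ln l)$, which is $l^{1-o(1)}$.

## 6 Conclusions

A small span bound certifies the selected model when there are few candidates (Theorem 3). It can fail to do so with polynomially many, even if all in-bound spans vanish and a single parameter is tuned (Theorem 1). The exact leave-one-out procedure fails on the same example, so the cause is not the approximation made by the span. The selected hyperparameter carries information about the deleted instance into every leave-one-out problem.

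Our examples have dimension growing with $l$ and very unevenly scaled inputs, and we have not optimized the exponent of $J$. We do not know whether $l^{1+o(1)}$ candidates suffice for the failure, or whether polynomially many suffice for a constant test error.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

(a) A misclassified instance $p$ is bounded, so it is counted by both $R_{\rm bound}$ and $R_{\rm rule}$. The model $f$ is optimal with $p$, and $f^p$ is optimal without it. Adding the two optimality inequalities gives
$$(1-y_pf^p(x_p))_+\ge(1-y_pf(x_p))_+\ge1 .$$
So $p$ is also a leave-one-out error.

(b) Let $\alpha'$ be a vector showing that $p$ is removable. Together with $f$, it satisfies (1) and (2) for the reduced training set. It has an in-bound coordinate, so the reduced solution is unique and $f^p=f$.

Let $\alpha$ be our relative interior point. A coordinate of $\alpha$ that equals $0$ or $C_i$ is constant on the optimal set. Thus $p$ is not bounded, and $\alpha'-\alpha$ is supported on the in-bound set.

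If $p$ is in-bound, put $\lambda_i=y_iy_p(\alpha_i'-\alpha_i)/\alpha_p$ for $i\ne p$, as in Appendix A.3 of Sarafis et al. (2018). Subtracting the equations (1) for $\alpha$ and $\alpha'$ gives $\sum_i\lambda_i=1$ and $\sum_i\lambda_ix_i=x_p$. The box constraints read $0\le\alpha'_i\le C_i$. Hence $x_p\in\Lambda_p$. ∎

### A.2 Proof of Lemma 2

*One block.* Let $U$ be regular. Consider the linear program that minimizes $a_1(Q)$ over polynomials $Q$ of degree at most $B-1$, subject to $(-1)^tQ(t)\ge o_t$ for $t\in U$.

The program is feasible. Take $Q(t)=\pm\prod_{t'}(2t-2t'-1)$, where $t'$ ranges over the last nodes of all runs of $U\cap[1,M_0]$ except the final run. There are at most $B-1$ factors, so $1\le|Q(t)|\le(2M)^B$ at every node. For a suitable choice of sign, $Q(t)$ has sign $(-1)^t$ on $U\cap[1,M_0]$.

For any set $F$ of $B$ nodes, Lagrange interpolation gives
$$a_1(Q)=\sum_{t\in F}\frac{Q(t)}{\omega_t},\qquad\omega_t=\prod_{t'\in F\setminus\{t\}}(t-t').\tag{7}$$
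The signs of the $\omega_t$ alternate, and the last is positive. Since $\operatorname{runs}(U)>B$, we can choose $F\subset U$ with alternating parities and an even last node. Then (7) shows that the program is bounded below.

By linear programming duality and Carathéodory's theorem, there is an identity
$$a_1(Q)=\sum_{t\in F^*}\mu_t(-1)^tQ(t),\qquad\mu_t>0,$$
where $F^*\subset U$ has at most $B$ nodes and the constraints at these nodes are tight at every minimizer. If $|F^*|<B$, a monic polynomial of degree $B-1$ vanishing on $F^*$ contradicts the identity. Hence $|F^*|=B$, and the minimizer $Q^*$ is unique. Comparison with (7) shows that the parities in $F^*$ alternate.

Let $H^*_j$ be this minimizer for $U=U_j$.

*Proof of (a).* The polynomial $Q^*$ interpolates the integers $(-1)^to_t$ on $F^*$. Each $\omega_t$ divides $(t-1)!\,(M-t)!$, which divides $M!$. Therefore $M!\,Q^*$ has integer coefficients. For $i\le3$, the Lagrange formula gives
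$$M!\,|a_i(Q^*)|\le M!\cdot B\cdot(2M)^B\cdot(BM)^2\le M^{3M+5}\le M^{4M}.$$
Summing over the blocks proves (a).

*Proof of (b).* Let $p$ be a block outside of which no inequality is violated. The first three checksums give
$$\sum_j(j-p)^2\big(a_1(H_j)-a_1(H_j^*)\big)=0 .$$
Every term is nonnegative, so uniqueness gives $H_j=H_j^*$ for $j\neq p$. The first, fourth and fifth checksums then show that $\Delta=H_p-H_p^*$ has degree at most $B-4$.

We have $(-1)^t\Delta(t)\ge0$ at all but at most one node of the set $F^*$ of block $p$. Remove two consecutive nodes of $F^*$, including the exceptional one. The remaining $B-2$ nodes still have alternating parities. The divided difference of $\Delta$ on them is zero, and all its terms have the same sign. So $\Delta$ has $B-2$ roots, and $\Delta=0$. ∎

### A.3 Proof of Lemma 3

Let $\tau(x)=\min(2x,2-2x)$. Backward induction in (4) shows that $Z\subset[0,1]^{r+1}$.

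Let $\varphi_i$ be the piecewise linear interpolant of $x(1-x)$ at the multiples of $2^{-i}$ in $[0,1]$. Then $\varphi_0=0$ and
$$\varphi_i(x)=\tfrac14\big(\tau(x)+\varphi_{i-1}(\tau(x))\big),$$
because both sides agree at those multiples and are linear between them.

The function $x+\varphi_i(x)$ interpolates $2x-x^2$, so it is strictly increasing on $[0,1]$. For $z\in Z$ it follows that
$$\varphi_{r-i+1}(z_{i-1})\ge\tfrac14\big(z_i+\varphi_{r-i}(z_i)\big),$$
with equality exactly when $z_i=\tau(z_{i-1})$. Chaining these inequalities gives
$$\sigma(z)\ge\psi(z_0),\qquad\text{where }\psi(x)=x-\varphi_r(x).$$
Equality holds exactly when $z$ is the orbit of $z_0$ under $\tau$.

The convex function $\psi$ interpolates $x^2$. At a point $\theta\in(0,1)\cap2^{-r}\mathbb Z$, its one-sided slopes are $2\theta\pm2^{-r}$. So for $|\lambda-2\theta|<2^{-r}$, the orbit $z^*$ of $\theta$ is the unique minimizer of $\sigma(z)-\lambda z_0$, and $\sigma(z^*)=\theta^2$.

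It remains to choose $\theta$. Put $e_i=\bar h_i+2^{q-2}\in\{1,\dots,2^{q-1}-1\}$ and define
$$z^*_{5q}=1,\qquad z^*_{(i-1)q}=2^{-q}(2e_i+z^*_{iq})\quad(i=5,\dots,1).$$
On the interval $2^{-q}[2e_i,2e_i+1]$, the $q$-th iterate of $\tau$ is $x\mapsto2^qx-2e_i$. These values therefore lie on the orbit of $\theta=z^*_0\in(0,1)\cap2^{-r}\mathbb Z$, and $h_i(z^*)=\bar h_i$. ∎

### A.4 Proof of Lemma 4

*Proof of (a).* By Chernoff's bounds, (T1) fails with probability at most $l^{-3}+l^{-1}$. Each of the $O(L^2)$ counts in (T2) has mean at least $50L$, so it falls below $25L$ with probability at most $l^{-6}$. Condition (T3) fails with probability $o(1/l)$.

For (T4), first let the sample size be Poisson with mean $l$. The nodes then occur independently, with probabilities $1-e^{-\rho_1}$ and $1-e^{-\rho_2}$. We show that a block is irregular with probability at most $2l^{-3}$.

In Regime I, suppose that at most $B$ of the first $4B$ nodes occur and at most $B$ of the last $4B$ are missing. Removing a node destroys at most two runs, so the block is regular. The two conditions fail with probabilities at most $2^{4B}B^{-\gamma B/2}$ and $2^{4B}B^{-B}$. Since $B\ln B\sim8L/\gamma$, both are at most $l^{-3}$ for large $l$.

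In Regime II, put $\pi=1-e^{-\gamma}$. Among the first $M'$ nodes, the expected number of parity changes is
$$\sum_{\substack{t<t'\le M'\\ t'-t\text{ odd}}}\pi^2(1-\pi)^{t'-t-1}=\frac{\pi M'}{2-\pi}+O(1)=cM'+O(1).$$
Take $M'=M_0$ and $M'=M$. For large $l$, a block can be irregular only if one of these two run counts deviates from its mean by at least $\gamma cM/3$, in a specified direction. One node changes a run count by at most two. By McDiarmid's inequality, each deviation has probability at most $\exp(-\gamma^2c^2M/18)\le l^{-3}$.

There are $N\le l$ blocks, and the Poisson sample size equals $l$ with probability at least $1/(e\sqrt l)$. Conditioning on this event, (T4) fails with probability $O(l^{-3/2})$.

*Proof of (b).* An instance of block $j$ at a node $t\le M_0$ has margin
$$(\beta+yb)+(2-G)s+G(-1)^tH_j(t).$$
This is negative for both labels whenever $(-1)^tH_j(t)\le0$.

If $(-1)^tH_j(t)>0$ at both nodes of a pair $\{2i-1,2i\}$, then $H_j$ changes sign between them. At most $B-1$ pairs have this property. The test error is therefore at least
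$$N\big(\lfloor M_0/2\rfloor-B\big)\rho_1/l .$$
In Regime I this is asymptotic to $B^{-\gamma/2}/(4\ln B)$, which exceeds $L^{-\gamma}$ by an unbounded factor. In Regime II it tends to $(1-\gamma)/2-(1-\gamma/2)c$, which exceeds $1/2-\gamma$ because $c<\gamma/2$. ∎

### A.5 Proof of Theorem 1

We prove (a)–(c) for every typical training set. As sequences of types and labels, there are finitely many such sets. We can therefore choose $\epsilon$, then $G$, then $C_0$ to work for all of them at once.

*Choice of $C$.* Let $m$ be the number of levers. Take $H^*$ from Lemma 2, and take $z^*$ and $\theta$ from Lemma 3 with $\bar h=\chi(H^*)$. Put $v^*=(H^*,z^*)$ and
$$C=\Big\lceil\frac{2\theta(1+\theta^2)}{m\eta}\Big\rceil\in\{1,\dots,J\},\qquad\lambda=\frac{Cm\eta}{1+\theta^2}.$$
Since $m\eta\le2^{-r}$, we have $2\theta\le\lambda<2\theta+2^{-r}$.

We claim that the SVM solution is
$$(\beta,s,v)=(-1,1,v^*),\qquad b=0.\tag{8}$$
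At this point the outliers and references have margin $1$. An instance of an inequality has margin $1+G(g(v^*)-o)\ge1$. The levers have margin $-1+\eta\theta<0$.

Fix any instance $p$ that is not a lever. We construct multipliers for (8) with $\alpha_p=0$.

*The linear program.* Consider the inequalities represented by instances other than $p$. By (T2) they include all fixed inequalities. They also include all sampled block inequalities, with at most one exception.

Minimize $\sigma(z)-\lambda z_0$ subject to them. The point $v^*$ is feasible, so by Lemma 3 every minimizer has $z=z^*$. Then $\chi(H)=\chi(H^*)$, and Lemma 2(b) gives $H=H^*$. Thus $v^*$ is the unique minimizer.

The objective is therefore strictly positive on every nonzero feasible direction at $v^*$. By Farkas' lemma, it lies in the interior of the cone generated by the forms $g$ of the tight inequalities. For small $\epsilon$ we thus have, identically in $v$,
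$$(1+\theta^2)\big(\sigma(z)-\lambda z_0\big)+\epsilon\langle v^*,v\rangle=\sum_i\mu_ig_i(v),\qquad\mu_i\ge0,\tag{9}$$
where $i\ne p$ ranges over instances of tight inequalities $g_i(v)\ge o_i$. We also require $\epsilon(1+|v^*|^2)\le1$.

Define $A$ by $2A=1+\theta^2+\epsilon+\sum_i\mu_io_i$. Evaluating (9) at $v^*$ gives
$$2A=(1+\theta^2)(1+\theta^2-\lambda\theta)+\epsilon(1+|v^*|^2).$$
Since $\theta+2^{-r}\le1$, we have $2\theta^2\le\lambda\theta<\theta^2+1$. Hence $0<A<1$. Choose $G\ge2$ so large that $\sum_i\mu_i/G<A$.

*The multipliers.* Assign multipliers as follows:

- each lever receives $C$;
- each instance $i$ in (9) receives $\mu_i/G$;
- one reference other than $p$ receives $A-\sum_i\mu_i/G$;
- the outliers receive a total of $A'=A+mC+C_0^2$;
- all other instances receive zero.

The first equation of (1) says that the differential of $\frac12\|w\|^2$ at (8) equals $\sum_i\alpha_i\ell_i$, where $\ell_i$ is the form of instance $i$. We check this using (6). The $v$-component is (9), because $Cm\eta=(1+\theta^2)\lambda$. The $s$-component is
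$$1+\theta^2+\epsilon=2A-\sum_i\mu_io_i,$$
and the $\beta$-component is $-C_0^2=A+mC-A'$. Both hold by definition.

For the second equation of (1), let $Y$ be the sum of $y_i\alpha_i$ over the non-outliers. Then $|Y|\le A+mC<A'$. Give the outliers with label $y$ the total $(A'-yY)/2$, which lies strictly between $0$ and $(m+2)C$. Divide it equally among those outliers other than $p$. By (T1) and (T2) there are more than $m+2$ of them, so their multipliers are in-bound. Conditions (1) and (2) now hold.

*Proof of (b).* We have shown that (8) is the unique solution and that every non-lever is removable. By Lemma 1(b), the bounded support vectors are exactly the $m$ levers, and $k=S=0$. No non-lever is counted by any criterion. The levers are misclassified, so by Lemma 1(a) all three criteria equal $m/l$.

*Proof of (c).* By Lemma 1(a), the model makes fewer than $25L$ training errors. By (T2), it classifies the outlier and the reference correctly with both labels. Thus $-\beta>|b|$ and $\beta+2s>|b|$, which gives $s>0$. Lemma 4(b) applies.

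*Proof of (a).* The choices of $\epsilon$ and $G$ did not involve $C_0$, so we may let $C_0\to0$. Let $n_y$ and $n'_y$ count the non-outliers and the outliers with label $y$, and put $n'=n'_++n'_-$.

Divide the primal objective with weights $C_0$ by $C_0$. At $(\beta,s,v,b)=(1,0,0,0)$ its value is $2n'+C_0/2$. By (6), every solution therefore has $(s,v)\to0$ and total hinge loss at most $2n'+o(1)$.

Put $u_y=\beta+yb$. The total hinge loss differs by $o(1)$ from
$$\sum_{y=\pm1}\big[n_y(1-u_y)_++n'_{-y}(1+u_y)_+\big]\ \ge\ 2n'+\sum_{y=\pm1}|u_y-1|,$$
where the inequality uses $n_y>n'_{-y}\ge1$. Hence $\beta\to1$ and $b\to0$. For small $C_0$, the model errs exactly on the outliers, which have probability $100L/l$. ∎

### A.6 Proof of Theorem 2

Modify the distribution as follows.

1. Remove the variables $z$, the inequalities (4) and the lever, and give their probability to the reference. Now $v=H$.
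2. Let the ten remaining fixed inequalities express $\chi(H)=\bar h$ for a constant vector $\bar h$.
3. Add a coordinate $u$, and change the outlier form to $u-\beta$.
4. Use the norm $\|w\|^2=\beta^2+s^2+|v|^2+\Gamma u^2$.

The model with $\beta=1$, $u=2$ and all other parameters zero has margin $1$ everywhere. So the distribution is separable. The proof of Lemma 4 is unchanged, apart from omitting (T1).

The probabilities of the types do not depend on $\bar h$, and $\chi(H^*)$ takes fewer than $2^r$ values. For some $\bar h$, the event that (T2) and (T4) hold and $\chi(H^*)=\bar h$ therefore has probability at least $2^{-r-1}\ge1/J$.

On this event, delete any instance $p$. By Lemma 2(b), $v^*=H^*$ is the only point satisfying the remaining inequalities. The cone generated by the tight forms is then the whole dual space. So, identically in $v$,
$$\langle v^*,v\rangle=\sum_{i\ne p}\mu_ig_i(v),\qquad\mu_i\ge0,$$
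with $i$ ranging over instances of tight inequalities. In particular, $\sum_i\mu_io_i=|v^*|^2$.

Put $V=1+|v^*|^2$. Choose $\Gamma\ge V$ and $G\geq2$ with $\sum_i\mu_i/G<V/2$, for all of the finitely many cases. Set
$$s=\frac{1+2\Gamma}{2+2\Gamma+V/2}>\frac12,\qquad\beta=1-2s,\qquad u=2-2s,\qquad v=sv^*,\qquad b=0.$$
All training margins are at least $1$, with equality for outliers, references and tight inequalities.

Give instance $i$ the multiplier $s\mu_i/G$. Use a reference other than $p$ to bring the total to $A=sV/2$. Give the outliers the total $A'=\Gamma u$. The $v$-, $s$- and $u$-components of (1) hold directly. The $\beta$-component is $\beta=A-A'$, which holds by the choice of $s$.

Since $\beta<0$, we have $A'>A$. As in A.5, we can divide $A'$ among the outliers other than $p$ so that $\sum_i\alpha_iy_i=0$.

Every instance is thus removable, and Lemma 1(b) gives $S=0$ and $R_{\rm LOO}=0$. Lemma 4(b) gives the test error. ∎

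### A.7 Proof of Theorem 3

*The expectation.* Bounding the maximum by the sum, it suffices to treat one candidate. Draw $l+1$ instances. Let $f_i$ be trained without instance $i$, with count $\nu_i$, and let $f_{ij}$ be trained without both $i$ and $j$. Put
$$\mathcal I=\{i:\nu_i\le\nu_0,\ y_if_i(x_i)\le0\}.$$

Take distinct $i,j\in\mathcal I$. If $j$ is safe for $f_i$, then $y_if_{ij}(x_i)<1/2$. If $i$ is safe for $f_j$, then $y_if_{ij}(x_i)>1/2$. So at least one of the two is not safe for the other's model. Counting pairs gives $\binom{|\mathcal I|}2\le\nu_0|\mathcal I|$, and hence $|\mathcal I|\le2\nu_0+1$. By exchangeability,
$$E\big[R(f)\,\mathbf 1\{\nu\le\nu_0\}\big]=\frac{E|\mathcal I|}{l+1}\le\frac{2\nu_0+1}{l+1}.$$

*Comparison with the span bound.* Assume that the leave-one-out solutions are stable. If $\alpha_p=0$, then $f^p=f$ and $p$ is safe.

Let $p\in I$. The point of $\Lambda_p$ nearest to $x_p$ defines multipliers $\alpha'_i=\alpha_i+y_iy_p\alpha_p\lambda_i$ on the reduced set, with $\lambda_i=0$ off the in-bound set. They satisfy $\sum_iy_i\alpha'_i=0$, and they satisfy (2) with $f$. The vector $w'=\sum_i\alpha'_iy_ix_i$ has $\|w'-w\|=\alpha_pS_p$.

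Let $\alpha^p$ be optimal for the reduced set and have an in-bound coordinate. Condition (2) for the two pairs gives
$$y_i(\alpha^p_i-\alpha'_i)\,(f^p-f)(x_i)\le0\qquad(i\ne p).\tag{10}$$
Summing over $i$ yields $(w^p-w')\cdot(w^p-w)\le0$. Therefore $\|w^p-w\|\le\alpha_pS_p$.

Suppose that $f^p-f$ had a constant strict sign on the reduced set. By (10), the numbers $y_i(\alpha^p_i-\alpha'_i)$ would have one sign. They sum to zero, so $\alpha^p=\alpha'$. At an in-bound coordinate we would then have $f^p(x_i)=y_i=f(x_i)$, a contradiction.

Hence $f^p-f$ vanishes somewhere in the convex hull of the inputs, and $|f^p-f|\le\alpha_pS_pD$ on the support. It follows that
$$\nu\le k+m+\#\{p\in I:\alpha_pS_pD\ge1/2\}\le2l\,R_{\rm bound}.\qquad∎$$

## References

R. F. Barber, E. J. Candès, A. Ramdas and R. J. Tibshirani. Predictive inference with the jackknife+. *Annals of Statistics*, 49, 2021.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26, 2001.

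O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2, 2002.

G. C. Cawley and N. L. C. Talbot. On over-fitting in model selection and subsequent selection bias in performance evaluation. *Journal of Machine Learning Research*, 11, 2010.

O. Chapelle, V. Vapnik, O. Bousquet and S. Mukherjee. Choosing multiple parameters for support vector machines. *Machine Learning*, 46, 2002.

D. L. Donoho and J. Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. *Proceedings of the National Academy of Sciences*, 102, 2005.

D. Gale. Neighborly and cyclic polytopes. In *Convexity*, Proceedings of Symposia in Pure Mathematics 7, 1963.

B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3, 2012.

S. Hanneke and A. Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. In *Algorithmic Learning Theory*, 2021. Numbering as in arXiv:2011.04586.

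S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 11, 1999.

C.-F. Lin and S.-D. Wang. Fuzzy support vector machines. *IEEE Transactions on Neural Networks*, 13, 2002.

O. L. Mangasarian and R. R. Meyer. Nonlinear perturbation of linear programs. *SIAM Journal on Control and Optimization*, 17, 1979.

A. Y. Ng. Preventing "overfitting" of cross-validation data. In *International Conference on Machine Learning*, 1997.

I. Sarafis, C. Diou and A. Delopoulos. Span error bound for weighted SVM with applications in hyperparameter selection. arXiv:1809.06124, 2018.

V. Vapnik and O. Chapelle. Bounds on error expectation for support vector machines. *Neural Computation*, 12, 2000.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.
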